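# Short Convergence Proofs for Two Subgradient Extragradient Methods for Pseudomonotone Variational Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thong and Vuong introduced two adaptive subgradient extragradient methods for solvable variational inequalities with a Lipschitz continuous, pseudomonotone and sequentially weakly continuous operator. They showed that the first converges weakly to a solution and the second converges strongly to the solution of minimum norm. We give short, self-contained proofs of both theorems for the full range of parameters, with pseudomonotonicity required only on the feasible set. Weak cluster points are identified by means of one fixed feasible test point, which replaces the usual sequence of perturbed points and the passage through the Minty problem. Strong convergence follows from a single recursion, without first proving that the iterates are bounded or that consecutive iterates approach each other. The Q-linear rate of the first method under strong pseudomonotonicity and Lipschitz continuity is also recovered.

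**Key words:** Variational inequality; pseudomonotone operator; subgradient extragradient method; projection and contraction method; minimum-norm solution.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $A:H\to H$ is an operator. The associated variational inequality (VI) asks for $p\in C$ with

$$\langle Ap,x-p\rangle\ge 0\quad\forall x\in C. \tag{1}$$

Its solution set is written $\Omega$. As in [19], $\Omega\neq\emptyset$ is a standing assumption.

Many methods for (1) descend from the extragradient method of Korpelevich [10]. He [9] and Sun [17] changed its correction step and obtained the projection and contraction method. Censor, Gibali and Reich [5] carried out the correction on a half-space instead of on $C$. Dong, Jiang and Gibali [8] merged these ideas for monotone operators, using a line search. Thong and Vuong [19] replaced the line search by an explicit stepsize rule. For $A$ Lipschitz continuous and pseudomonotone on $H$, and sequentially weakly continuous on $C$, they proved weak convergence of the resulting method [19, Theorem 3.1] and strong convergence of a Mann type variant [19, Theorem 4.1].

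Beyond a descent inequality, these theorems involve two difficulties. The first is to show that weak limits of approximate solutions $v_n$ solve (1). In [19] this is Lemma 3.3, for whose proof the reader is sent to [18]. The proofs known to us follow Vuong [20]; see [3, Section 2] and, for a recent quasimonotone version, [14, Lemma 4.3]. They first set aside the case in which $A$ vanishes at the limit. They then bound $\|Av_n\|$ from below, choose tolerances $\varepsilon_n\to0$, and apply pseudomonotonicity at the points $x+\varepsilon_nAv_n/\|Av_n\|^2$, which may lie outside $C$. Passing to the limit gives the Minty inequality, and a further lemma [7] leads back to (1).

The second difficulty is that the distance to the solution need not decrease along the Mann type iteration. The customary tools are the subsequence lemmas of Maingé [11] and of Saejung and Yotkaew [15], or a general theorem on strongly quasinonexpansive sequences such as the one quoted in [1, Theorem 5.3]. The four-step proof in [19] rests on [15].

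We simplify both parts. For the first, one fixed point on a segment of $C$ gives (1) directly (Lemma 2.1). There is no perturbation, normalization or exceptional case, and pseudomonotonicity is used only on $C$. For the second, we measure the error just before the iterate is scaled towards the origin. In the resulting recursion, the indices that could obstruct convergence automatically have bounded iterates and vanishing residuals, and they would produce a solution of less than minimal norm. No result from the works cited above is assumed in our proofs.

Section 2 contains the definitions and the lemma on weak limits. Section 3 treats weak and linear convergence, Section 4 treats strong convergence, and Section 5 concludes.

## 2 Preliminaries

The symbols $\rightharpoonup$ and $\to$ stand for weak and strong convergence. We use the following textbook facts. Bounded sequences in $H$ have weakly convergent subsequences, weakly convergent sequences are bounded, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. The metric projection $P_D$ onto a nonempty closed convex set $D$ satisfies

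$$\langle x-P_Dx,\;y-P_Dx\rangle\le0\quad\forall x\in H,\ y\in D. \tag{2}$$

**Definition 2.1.** *The operator $A$ is*

1. *$L$-Lipschitz continuous, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$;*
2. *pseudomonotone on $C$ if, for $x,y\in C$, the inequality $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;*
3. *$\kappa$-strongly pseudomonotone on $C$, where $\kappa>0$, if, for $x,y\in C$, the inequality $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge\kappa\|y-x\|^2$;*
4. *sequentially weakly continuous on $C$ if $Ax_k\rightharpoonup Ax$ whenever $x_k\in C$ and $x_k\rightharpoonup x$.*

The next lemma resolves the first difficulty described in the introduction.

**Lemma 2.1.** *Let $A$ be pseudomonotone on $C$ and sequentially weakly continuous on $C$. If $x_k\in C$, $x_k\rightharpoonup w$ and*

$$\liminf_{k\to\infty}\,\langle Ax_k,x-x_k\rangle\ge0\quad\forall x\in C, \tag{3}$$

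*then $w\in\Omega$.*

**Proof:** We have $w\in C$. Suppose that $\langle Aw,x-w\rangle<0$ for some $x\in C$. By weak continuity, we can fix $t\in(0,1)$ so small that $y:=w+t(x-w)\in C$ satisfies $\langle Ay,x-w\rangle<0$. Then

$$\langle Ay,x_k-y\rangle\to-t\langle Ay,x-w\rangle>0. \tag{4}$$

For large $k$, pseudomonotonicity therefore gives $\langle Ax_k,x_k-y\rangle\ge0$, and so

$$\langle Ax_k,x-x_k\rangle\le\langle Ax_k,x-y\rangle\to(1-t)\langle Aw,x-w\rangle<0.$$

This contradicts (3). □

The point $y$ serves to replace the moving vector $x-x_k$ by the fixed vector $x-y$, against which the weak limit of $Ax_k$ can be taken. Testing along a segment is a classical idea of Minty [12], also used in the existence theory of quasimonotone VIs [2]. Here it is applied to the approximate solutions themselves.

## 3 Weak Convergence Analysis

The first method of [19] reads as follows.

**Algorithm 3.1.**

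**Initialization:** *Choose $\tau_0>0$, $\mu\in(0,1)$, $\gamma\in(0,2)$ and $u_0\in H$.*

**Iterative Steps:** *For $n=0,1,2,\dots$ do the following.*

**Step 1.** *Put*

$$v_n=P_C(u_n-\tau_nAu_n),\qquad r_n=u_n-v_n,\qquad d_n=r_n-\tau_n(Au_n-Av_n).$$

**Step 2.** *With $\eta_n=\langle r_n,d_n\rangle/\|d_n\|^2$ if $d_n\ne0$, and $\eta_n=0$ otherwise, put*

$$T_n=\{x\in H:\langle u_n-\tau_nAu_n-v_n,\,x-v_n\rangle\le0\},\qquad z_n=P_{T_n}(u_n-\gamma\eta_n\tau_nAv_n).$$

**Step 3.** *Put*

$$\tau_{n+1}=\begin{cases}\dfrac{\mu\|r_n\|}{\|Au_n-Av_n\|}&\text{if }\tau_n\|Au_n-Av_n\|>\mu\|r_n\|,\\[2mm] \tau_n&\text{otherwise.}\end{cases}$$

**Step 4.** *Put $u_{n+1}=z_n$.*

By (2), $C\subset T_n$. Since $u_n-\tau_nAu_n-v_n=d_n-\tau_nAv_n$, the definition of $T_n$ says that

$$\tau_n\langle Av_n,x-v_n\rangle\ge\langle d_n,x-v_n\rangle\quad\forall x\in T_n. \tag{5}$$

In [19] the iteration is stopped if $r_n=0$ or $Av_n=0$, in which case $v_n\in\Omega$, and the convergence theorems concern runs that never stop. We leave out this test because our proofs do not need it.

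The three lemmas below do not use Step 4. **They hold for any sequence $\{u_n\}\subset H$, with the other quantities defined by Steps 1–3**, and so they also apply in Section 4. Fix $q\in(\mu,1)$ and set

$$c:=\gamma(2-\gamma)(1-q^2)\in(0,1).$$

**Lemma 3.1.** *Let $A$ be $L$-Lipschitz continuous. Then $\tau_n\ge\underline\tau:=\min\{\tau_0,\mu/L\}$ for all $n$, and there is $n_0$ such that*

$$\|r_n-d_n\|\le q\|r_n\|\quad\forall n\ge n_0. \tag{6}$$

*In particular, $\|d_n\|\le2\|r_n\|$ and $\eta_n\ge0$ for $n\ge n_0$.*

**Proof:** Whenever the stepsize changes, it decreases to a value of at least $\mu/L$. Hence $\tau_n\ge\underline\tau$ and $\tau_n/\tau_{n+1}\to1$. By Step 3,

$$\|r_n-d_n\|=\tau_n\|Au_n-Av_n\|\le\mu\frac{\tau_n}{\tau_{n+1}}\|r_n\|,$$

which gives (6). In turn, (6) implies $\|d_n\|\le(1+q)\|r_n\|$ and $\langle r_n,d_n\rangle\ge(1-q)\|r_n\|^2$. □

**Lemma 3.2.** *Let $A$ be Lipschitz continuous, and pseudomonotone on $C$. Then*

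$$\|z_n-p\|^2\le\|u_n-p\|^2-c\|r_n\|^2\quad\forall p\in\Omega,\ n\ge n_0. \tag{7}$$

**Proof:** We drop the index $n$ and write $s=\gamma\eta\ge0$. Pseudomonotonicity gives $\langle Av,v-p\rangle\ge0$. Using (2) for $P_T$, then this inequality, and then (5) at $x=z$, we get

$$\langle u-z,z-p\rangle\ \ge\ s\tau\langle Av,z-p\rangle\ \ge\ s\tau\langle Av,z-v\rangle\ \ge\ s\langle d,z-v\rangle.$$

As $z-v=r-(u-z)$, it follows that

$$\begin{aligned}\|u-p\|^2-\|z-p\|^2&=\|u-z\|^2+2\langle u-z,z-p\rangle\\&\ge\|u-z\|^2-2s\langle d,u-z\rangle+2s\langle d,r\rangle\\&\ge-s^2\|d\|^2+2s\langle d,r\rangle=\gamma(2-\gamma)\|\eta d\|^2.\end{aligned}$$

Finally, $\eta d$ is the orthogonal projection of $r$ onto the subspace $\mathbb Rd$. By Pythagoras' theorem and (6),

$$\|\eta d\|^2=\|r\|^2-\|r-\eta d\|^2\ge\|r\|^2-\|r-d\|^2\ge(1-q^2)\|r\|^2.\qquad\square$$

**Lemma 3.3.** *Let $A$ be Lipschitz continuous, pseudomonotone on $C$ and sequentially weakly continuous on $C$. If $u_{n_k}\rightharpoonup w$ and $r_{n_k}\to0$ along a subsequence, then $w\in\Omega$.*

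**Proof:** We have $v_{n_k}\rightharpoonup w$. By Lemma 3.1, $d_{n_k}/\tau_{n_k}\to0$. Thus (5) gives (3) for $x_k=v_{n_k}$, and Lemma 2.1 applies. □

The following statement contains [19, Theorem 3.1].

**Theorem 3.1.** *Let $\Omega\ne\emptyset$, and let $A$ be Lipschitz continuous on $H$, pseudomonotone on $C$ and sequentially weakly continuous on $C$. Then the iterates $u_n$ of Algorithm 3.1 converge weakly to a solution of (1).*

**Proof:** Since $u_{n+1}=z_n$, inequality (7) shows that $\|u_n-p\|$ converges for every $p\in\Omega$ and that $r_n\to0$. So $\{u_n\}$ is bounded, and by Lemma 3.3 its weak cluster points lie in $\Omega$. If $w$ and $w'$ are two of them, then

$$2\langle u_n,w'-w\rangle=\|u_n-w\|^2-\|u_n-w'\|^2+\|w'\|^2-\|w\|^2$$

converges. Computing the limit along the two subsequences gives $\langle w,w'-w\rangle=\langle w',w'-w\rangle$, that is, $w=w'$. A bounded sequence with only one weak cluster point converges weakly to it. □

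**Remark 3.1.** The uniqueness argument just given is Opial's [13], and Lemma 3.1 is the standard stepsize estimate (compare [3]). The first two displays in the proof of Lemma 3.2 condense the computation of [8, 19], which goes back to [4]. The last display treats (6) as a bound on the angle between $r_n$ and $d_n$, in the spirit of the relative error criterion of Solodov and Svaiter [16]. It replaces the separate estimates of $\eta_n$ and $\|d_n\|$ in [8, 19].

The same lemmas give the rate in [19, Theorem 3.2].

**Theorem 3.2.** *Let $\Omega\neq\emptyset$, and let $A$ be $L$-Lipschitz continuous on $H$ and $\kappa$-strongly pseudomonotone on $C$. Then (1) has exactly one solution $p$, and Algorithm 3.1 converges to it Q-linearly: for some $\delta\in(0,1)$,*

$$\|u_{n+1}-p\|\le\delta\|u_n-p\|\quad\forall n\ge n_0.$$

**Proof:** Take $p\in\Omega$ and $n\ge n_0$. Strong pseudomonotonicity, (5) at $x=p$ and Lemma 3.1 give

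$$\kappa\underline\tau\|v_n-p\|^2\le\tau_n\langle Av_n,v_n-p\rangle\le\langle d_n,v_n-p\rangle\le2\|r_n\|\,\|v_n-p\|.$$

Hence $\|u_n-p\|\le K\|r_n\|$ with $K=1+2/(\kappa\underline\tau)$, and (7) yields the estimate with $\delta=\sqrt{1-c/K^2}$. Every solution is thus the limit of $\{u_n\}$, so there is only one. □

## 4 Strong Convergence Analysis

The second method of [19] differs from the first only in its last step.

**Algorithm 4.1.** *Proceed as in Algorithm 3.1, with Step 4 replaced by*

$$u_{n+1}=(1-\alpha_n-\beta_n)u_n+\beta_nz_n.$$

The requirements on the parameters are those of [19].

**Condition 4.1.** *The numbers $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, and there is $a>0$ with $a<\beta_n<1-\alpha_n$ for all $n$.*

The following statement contains [19, Theorem 4.1].

**Theorem 4.1.** *Let $\Omega\ne\emptyset$, and let $A$ be Lipschitz continuous on $H$, pseudomonotone on $C$ and sequentially weakly continuous on $C$. Under Condition 4.1, the iterates $u_n$ of Algorithm 4.1 converge strongly to the unique element of $\Omega$ of minimum norm.*

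**Proof:** Every sequence of solutions satisfies (3), so $\Omega$ is weakly sequentially closed by Lemma 2.1. The norm therefore attains its minimum on $\Omega$. Let $p$ be any minimizer. We show that $u_n\to p$, which also proves uniqueness.

Put

$$\theta_n=\frac{\beta_n}{1-\alpha_n}\in(a,1),\qquad y_n=(1-\theta_n)u_n+\theta_nz_n,\qquad e_n=\|y_n-p\|^2,$$

so that $u_{n+1}=(1-\alpha_n)y_n$. For $n\ge n_0$, convexity of $\|\cdot\|^2$ and (7) give

$$\begin{aligned}e_{n+1}+ac\|r_{n+1}\|^2&\le\|u_{n+1}-p\|^2\\&=(1-\alpha_n)e_n+\alpha_n\|p\|^2-\alpha_n(1-\alpha_n)\|y_n\|^2.\end{aligned}$$

Since $(1-\alpha_n)\|y_n\|^2\ge\|u_{n+1}\|^2$, we obtain

$$e_{n+1}\le(1-\alpha_n)e_n+\alpha_nb_n,\qquad b_n:=\|p\|^2-\|u_{n+1}\|^2-\frac{ac}{\alpha_n}\|r_{n+1}\|^2. \tag{8}$$

Fix $\varepsilon>0$, and suppose that $b_n>\varepsilon$ for infinitely many $n$. Along these indices,

$$\|u_{n+1}\|^2\le\|p\|^2-\varepsilon\qquad\text{and}\qquad ac\|r_{n+1}\|^2\le\alpha_n\|p\|^2\to0.$$

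A subsequence of these $u_{n+1}$ then converges weakly to some $w$ with $\|w\|<\|p\|$. By Lemma 3.3, $w\in\Omega$, contrary to the choice of $p$.

Hence there is $N\ge n_0$ with $b_n\le\varepsilon$ for all $n\ge N$. For these $n$, (8) gives $e_{n+1}-\varepsilon\le(1-\alpha_n)(e_n-\varepsilon)$, and so

$$e_{n+1}-\varepsilon\le(e_N-\varepsilon)\prod_{j=N}^n(1-\alpha_j)\to0,$$

because $\sum_j\alpha_j=\infty$. As $\varepsilon$ was arbitrary, $y_n\to p$, and therefore $u_{n+1}=(1-\alpha_n)y_n\to p$. □

**Remark 4.1.** The last paragraph is the usual proof of Xu's lemma on recursive inequalities [21]. Absorbing a residual divided by $\alpha_n$ into $b_n$ is also a known device for Halpern type methods; a quotient of this kind appears, for instance, in [6]. The saving here comes from two choices.

1. Measuring the error at $y_n$ makes the iterate and the residual in $b_n$ carry the same index. No estimate of $u_n-z_n$ or $u_{n+1}-u_n$ is then needed, and hence no upper bound on $\eta_n$.
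2. The term $\|p\|^2-\|u_{n+1}\|^2$ takes the place of the customary $2\langle p,p-u_{n+1}\rangle$. It bounds the relevant iterates by itself, and it lets us use the minimality of $\|p\|$ without proving that $\Omega$ is convex.

**Remark 4.2.** Weak continuity enters only through Lemma 2.1. If $A$ is Lipschitz continuous and monotone on $C$, it can be dropped from Theorems 3.1 and 4.1, in agreement with [19, Remark 3.1]. Indeed, continuity suffices to choose $y$ in that lemma. Monotonicity then gives $\langle Ax_k,y-x_k\rangle\le\langle Ay,y-x_k\rangle$, so (4) already contradicts (3) at the point $y$.

## 5 Conclusions

The three convergence theorems of [19] follow from the half-space inequality (5), the descent inequality (7) and, for the two main theorems, the segment argument of Lemma 2.1. The proofs rely only on basic Hilbert space facts and use pseudomonotonicity only on $C$. Lemma 2.1 does not refer to an algorithm, so it can replace the perturbation argument for any method that produces feasible points satisfying (3), provided the operator is pseudomonotone and sequentially weakly continuous on $C$. The algorithms themselves are unchanged, and numerical results for them can be found in [19, Section 5].
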